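# Feedback Loops and the Existence of Pure Stable Outcomes under Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Mookherjee and Ray (2001) showed that two reinforcement learners with adaptive aspirations have a pure stable outcome in every generic finite game. We ask which patterns of interaction among many players preserve this guarantee. Let a directed network record whose action enters whose payoff. Every generic finite game on the network has a pure stable outcome if and only if no link lies on two feedback loops. When this condition holds, some Pareto-efficient outcome is stable under every learning rule of the model. It can be computed in polynomial time, and it is reached from aspirations slightly below its payoffs. When the condition fails, an open set of two-action games has no pure stable outcome under any such rule. If all links are two-way, the condition says that the network is a forest, and every other two-way network carries an open set of games with no steady state at all, pure or mixed.

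## 1 Introduction

Feedback is an obstacle to stable behavior among optimizing agents. If players can be ordered so that each is affected only by her predecessors, they can choose best replies in turn, and a pure equilibrium results. A single loop of influence removes this guarantee, as Matching Pennies shows.

Agents who merely repeat satisfactory actions cope with feedback better. Bendor, Mookherjee and Ray (2001), henceforth BMR, study two such players whose aspirations adapt to experience. They show that every generic game has a *pure stable outcome* (pso): an action pair that fulfills the aspirations it generates and survives occasional trembles. The pair need not be a Nash equilibrium. A player who deviates may disappoint her partner, whose reaction then takes away the gain. So the loop that troubles optimizers can hold reinforcement learners in place.

Two players can form only one loop. This paper asks how much feedback the existence result can bear. We describe a society by a directed network, with a link from $j$ to $i$ when $j$'s action enters $i$'s payoff, and look for the networks on which every generic finite game has a pso.

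The answer is that *the number and length of the loops are irrelevant, provided no two of them share a link*. Loops may share players, and links that lie on no loop are unrestricted. On such a network every generic game has an efficient outcome that is stable under all of BMR's learning rules. On every other network there is an open set of two-action games that have no pso under any of these rules. For example, a one-way ring of any size always has a pso in generic games, and adding any one link to it destroys the guarantee.

The failure can be more severe. Suppose three strongly connected groups overlap in pairs but have no common member. We construct an open set of games in which no aspiration vector is even approximately steady, whatever the learning rules. This applies to every two-way network other than a forest.

Our positive results concern existence and local convergence. We do not claim convergence from arbitrary initial aspirations.

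Section 2 sets out the model. Section 3 states the main result and explains why separate loops suffice. Section 4 treats overlapping loops, and Section 5 the absence of all steady states. Section 6 gives applications, Section 7 discusses earlier work, and Section 8 concludes. Proofs are in the Appendix.

## 2 Reinforcement Learning on a Network

### 2.1 Games and Networks

Each player $i\in N=\{1,\dots,n\}$ has a finite action set $A_i$ and a payoff function $h_i$. Write $h=(h_1,\dots,h_n)$.

A *network* $G$ is a set of links $j\to i$ between distinct players. A game is *on $G$* if each $h_i$ depends only on $a_i$ and on the actions $a_j$ with $j\to i$. It is *generic* if each $h_i$ is one-to-one as a function of these actions. Generic games are open and of full measure among the games on $G$ with given action sets. Open sets of games on $G$ are always understood relative to that space.

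A *loop* is a directed cycle through two or more distinct players. In particular, a two-way link is a loop. A set of players is *strongly connected* if each member can be reached from every other along links inside the set.

**Definition** A network is a *cactus* if no link lies on two different loops.

### 2.2 Behavior Within a Round

The learning model is that of BMR. During a round, aspirations $H=(H_1,\dots,H_n)$ are fixed and the game is played repeatedly. Player $i$'s state is a probability vector $\alpha_i$ on $A_i$, from which she draws her action independently of the others. After playing $a_i$ and receiving $f$, she moves to

$$\epsilon\,\delta_{a_i}+(1-\epsilon)R_i(\alpha_i,a_i,f,H_i),$$

where $\epsilon\in(0,1)$ measures inertia. The rule $R_i$ is continuous, is a contraction in $\alpha_i$, and keeps totally mixed states totally mixed. It also satisfies two conditions.

**Positive Reinforcement (PR)** If $f\ge H_i$, then $R_i$ gives $a_i$ weight at least $\alpha_i(a_i)$.

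**Negative Reinforcement (NR)** If $f<H_i$, then $R_i$ gives every other action positive weight.

With probability $\eta$, independently across players and dates, a player *trembles* instead. Her new state is then drawn from a density that is continuous in $\alpha_i$ and whose support contains a neighborhood of $\alpha_i$. By *learning rules* we always mean rules with all these properties.

We use the following facts from BMR (Propositions 1, 3 and 4, which hold for any number of players; see their Section 10). The untrembled process has finitely many *long-run distributions*, its ergodic invariant distributions. From any state, its empirical distribution converges almost surely to one of them. For $\eta>0$ there is a unique invariant distribution $\mu_\eta$, and every limit point of $\mu_\eta$ as $\eta\to0$ is a mixture of long-run distributions.

Let $\mathcal D(H)$ be the set of long-run distributions that have positive weight in some such limit point. For an action profile $c$, let $\delta_c$ be the point mass on the state in which $c$ is played for sure.

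### 2.3 Aspirations and Stable Outcomes

In round $T$ a distribution is drawn from $\mathcal D(H_T)$, each with positive probability. If its mean payoff is $\Pi_T$, then

$$H_{T+1}=\tau H_T+(1-\tau)\Pi_T,\qquad 0<\tau<1. \tag{1}$$

A vector $H$ is a *steady state aspiration* if every member of $\mathcal D(H)$ has mean payoff $H$. It is *pure* if one of these members has the form $\delta_c$.

One long-run distribution *leads to* another if, from some state in the support of the first, a single tremble followed by the untrembled process yields the second with positive probability. A profile $c$ is a *pso* if, at aspirations $h(c)$, every distribution obtainable from $\delta_c$ by a sequence of such steps has mean payoff $h(c)$ and can return to $\delta_c$ by such steps.

For two players, BMR show that pso's correspond to pure steady state aspirations. We do not assume this for larger $n$, and prove our results for both notions.

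## 3 Existence of Pure Stable Outcomes

**PROPOSITION 1** *For any network $G$, the following are equivalent.*

*(a) $G$ is a cactus.*

*(b) Every generic game on $G$ has a pso.*

*(c) Every generic game on $G$ has a pure steady state aspiration.*

*This holds whether existence in (b) and (c) is required under all learning rules or only under some.*

The proposition combines Propositions 2, 3 and 4 below.

A *plan* $x$ assigns an action to each member of a coalition $J\subseteq N$, possibly empty. A *completion* of $x$ is a profile that agrees with it on $J$. Following BMR, $x$ is *jointly satisfactory* (JS) at $H$ if $h_i(a)\ge H_i$ for every $i\in J$ and every completion $a$.

**Definition** A profile $c$ is *uncontested* if every plan that is JS at $h(c)$ agrees with $c$.

An uncontested profile is Pareto-efficient among pure profiles, and gives each player at least her pure maxmin payoff. It is also stable in a strong sense. Let $d$ be the smallest positive difference between two payoffs of the same player.

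**PROPOSITION 2** *Let $c$ be uncontested in a finite game. The following hold under all learning rules.*

*(i) $c$ is a pso, and $h(c)$ is a pure steady state aspiration.*

*(ii) Suppose each player's initial aspiration lies in $(h_i(c)-d,\,h_i(c)]$. Then $\mathcal D(H_T)=\{\delta_c\}$ in every round, and $H_T\to h(c)$.*

*(iii) $c$ remains uncontested if every payoff is changed by less than $d/2$, whether or not the changes respect the network.*

The main task is to find such a profile.

**PROPOSITION 3** *Every generic game on a cactus has an uncontested profile. One can be computed in time polynomial in the size of the payoff tables.*

The proof removes one loop at a time. Take a loop $0\to1\to\dots\to k\to0$ that meets the rest of the network only at player 0. For each action $a$ of player 0 we construct a menu $X(a)$ of actions that the loop can deliver at its far end, player $k$. We then delete players $1,\dots,k$ and let player 0 choose from the menu.

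The difficulty comes from a player on the loop who is held to exactly her maxmin payoff. Nothing her predecessor does can disappoint her, so she and her successors will deliver the same action whatever player 0 does. Player 0 could exploit this unless the action already appears on *all* her menus. We show that menus can be chosen with exactly this property. Whenever we have to hold someone to her maxmin payoff, the action delivered is on every menu.

## 4 Overlapping Loops

The smallest network that is not a cactus has three players. Players $r$ and $q$ affect each other directly, and $r$ also affects $q$ through an intermediary $p$. The link $q\to r$ then lies on two loops.

Consider the following game on this network. Payoffs are listed in the order $(r,p,q)$, and the ties in $q$'s payoffs are to be broken slightly in any way.

| $q$ plays 0 | $p$ plays 0 | $p$ plays 1 |
|---|---|---|
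| $r$ plays 0 | (1,3,0) | (1,2,3) |
| $r$ plays 1 | (0,0,0) | (0,1,3) |

| $q$ plays 1 | $p$ plays 0 | $p$ plays 1 |
|---|---|---|
| $r$ plays 0 | (2,3,1) | (2,2,1) |
| $r$ plays 1 | (3,0,2) | (3,1,2) |

Each player can secure about 1, which leaves four candidates for a pso.

- At payoffs $(3,1,2)$, player $p$ cannot be disappointed and so stays put. Player $q$ can then switch to 0 and keep a payoff of 3.
- At $(1,2,3)$, player $r$ cannot be disappointed. Player $p$ can switch to 0 and keep 3.
- At $(2,3,1)$ or $(2,2,1)$, player $r$ can switch to 1. This benefits both $r$ and $q$, whatever $p$ does.

So one tremble can upset each candidate.

The example does not settle the general case. The overlapping loops may be long, and in a generic game every additional link affects payoffs, so a player who was immune to disappointment may cease to be. The Appendix shows how to choose payoffs that overcome both problems.

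**PROPOSITION 4** *If $G$ is not a cactus, there is a nonempty open set of generic games on $G$, with two actions per player, that have neither a pso nor a pure steady state aspiration under any learning rules.*

## 5 Networks Without Steady States

Proposition 4 leaves open the possibility that aspirations settle while behavior remains random. On many networks this can be excluded too.

**PROPOSITION 5** *Suppose $G$ contains three strongly connected sets of players that intersect in pairs but have no common member. Then there is a nonempty open set of games on $G$ with the following property. For all learning rules and every $H\in\mathbb R^n$, some $\mu\in\mathcal D(H)$ and some player $i$ satisfy*

$$\Big|\int h_i\,d\mu-H_i\Big|>\frac1{100}.$$

*These games have no steady state aspiration. If the probabilities of selecting the members of $\mathcal D(H)$ are bounded away from zero, then from every initial condition aspirations almost surely fail to converge.*

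In these games each group has a project that requires all its members. The players who belong to two groups rank the projects cyclically. Any aspirations that can be met on average leave some group able to do strictly better. Payoffs are arranged so that a single tremble can unsettle all three groups, and so the better project can always be found.

## 6 Applications

### 6.1 Rings

Suppose each player is affected by just one other, as in a circle of gift-givers. The network is then a cactus, so every generic game on it has an efficient pso.

Take a three-player ring of the kind studied by Jordan (1993), in which each player wants to differ from her predecessor. Let the pairs (own action, predecessor's action) $(1,0)$, $(0,1)$, $(0,0)$, $(1,1)$ pay 3, 2, 1, 0. This game has no pure Nash equilibrium, and no profile gives everyone more than her maxmin payoff of 1. Hence neither of BMR's sufficient conditions for a many-player pso (their Section 10) applies. Yet the profile $(0,1,0)$, with payoffs $(1,3,2)$, is uncontested.

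### 6.2 Two-Way Networks

Suppose all influence is mutual. If the underlying undirected graph is a forest, the only loops are the two-way links, and the network is a cactus.

Otherwise the graph contains a cycle $i_1,\dots,i_k$ with $k\ge3$. The sets $\{i_1,i_2\}$, $\{i_2,i_3\}$ and $\{i_3,\dots,i_k,i_1\}$ then satisfy the hypothesis of Proposition 5.

There is therefore no intermediate case among two-way networks. Either every generic game has an efficient pure steady state under all learning rules, or an open set of games has no steady state under any.

### 6.3 Random Payoffs

The obstruction in Proposition 4 is local, so it arises by chance in a sufficiently large grid.

**PROPOSITION 6** *Give each player two actions, and draw the entries of all payoff tables independently from an atomless distribution. On a cactus, a pso exists with probability one. On the two-way $m\times m$ grid with $m\ge4$, the probability that a pso exists under some learning rules is at most $e^{-\kappa m^2}$, where $\kappa>0$ is an absolute constant.*

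The constant supplied by our proof is extremely small, so the second assertion is informative only asymptotically.

## 7 Related Literature

The closest work is BMR. Their Proposition 12 gives existence for a single loop of length two. Their Section 10 introduces jointly satisfactory plans and gives two sufficient conditions for a pso with many players. Being uncontested is a weakening of the first of these. Our Lemmas 1 and 2 adapt their arguments. Lemma 3 is a version of their Proposition 4(ii), which derives from Karandikar, Mookherjee, Ray and Vega-Redondo (1998).

Chasparis, Arapostathis and Shamma (2013) study a different aspiration process with many players, and obtain efficiency in a class of coordination games. Young (2009) and Marden, Young and Pao (2014) design particular payoff-based rules that select equilibria or efficient outcomes. The spread of dissatisfaction from player to player is central in these papers, as it is here. They do not characterize the networks on which a stable outcome must exist.

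In a generic game, a profile is uncontested exactly when no coalition can guarantee all its members as much and some member more. This is the strict, pure-strategy version of Aumann's (1961) $\alpha$-core. Propositions 2–4 thus also identify the networks on which that core is nonempty in all generic games. Scarf's (1971) existence theorem for the $\alpha$-core needs convexity assumptions that finite action sets do not meet.

Le Breton, Owen and Weber (1992) and Demange (1994, 2004) study cooperative games in which coalitions must be connected in an undirected graph. There the core is always nonempty exactly when the graph is a forest. We borrow the idea of working inward from the leaves from Demange. The cyclic preferences in Proposition 5 are those of Gale and Shapley's (1962) roommate example.

Those core results concern blocking that strictly benefits every member, which is not enough for reinforcement learners. In Section 4 no coalition can block $(3,1,2)$ in that sense, yet it is unstable. Once indifferent members may join a block, the core of a coalition formation game can be empty even on a three-player line (Igarashi and Elkind (2016)). Proposition 3 allows indifferent members, and it also covers one-way loops of any length.

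Games on networks in our sense are the graphical games of Kearns, Littman and Singh (2001). Daskalakis, Dimakis and Mossel (2011) show that, with random payoffs, pure Nash equilibria are exponentially unlikely on both lines and grids. Proposition 6 uses their method of local obstructions, and shows that for pso's the line and the grid behave in opposite ways.

## 8 Concluding Comments

Best-responding players are assured of a pure equilibrium only on networks without loops. In generic games, reinforcement learners are assured of a pure stable outcome exactly when the loops share no link. Genericity cannot be dropped, since BMR give a two-player game with ties that has no pso.

Two questions remain open here. We have not determined what happens on a cactus when initial aspirations are far from a stable outcome. And some networks, including that of Section 4, are neither cacti nor covered by Proposition 5. On these we have shown only that *pure* steady states can fail to exist.

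## Appendix: Proofs

Aspirations are fixed in Lemmas 1–3. We say that a distribution is *locked on* a plan if it gives probability one to that plan being played.

**LEMMA 1** *Let $x$ be JS.*

*(i) Once $x$ is played, the untrembled process plays it forever with probability at least $\lambda=\prod_{t\ge1}\big(1-(1-\epsilon)^t\big)^n>0$.*

*(ii) A long-run distribution under which $x$ has positive probability is locked on $x$.*

**Proof.** The members of the coalition are satisfied whenever $x$ is played. By PR and inertia, after $t$ consecutive plays of $x$ each gives her part of it weight at least $1-(1-\epsilon)^t$. This proves (i).

In (ii), it follows that the probability which the current state assigns to $x$ tends to one on an event of positive probability. By the ergodic theorem, its mean under the distribution is one. ■

**LEMMA 2** *Suppose profile $a$ has just been played, the players in a possibly empty set $U$ now have totally mixed states, and the others did not tremble. Then there is a set $K$, disjoint from $U$, such that the restriction $a_K$ is JS and each completion of $a_K$ is played with positive probability within the next $n+1$ dates of the untrembled process.*

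**Proof.** Every profile that agrees with $a$ outside $U$ has positive probability at the next date, by inertia. Suppose one of them dissatisfies some $j\notin U$, and let it be played. By NR and inertia, $j$ becomes totally mixed. The members of $U$ remain totally mixed, and everyone else can again repeat her part of $a$.

Add $j$ to $U$ and continue. The procedure stops after at most $n$ steps, and the players still outside $U$ form the required set $K$. ■

**LEMMA 3** *Let $x$ be JS and let $\mu$ be a long-run distribution. Suppose that from some state in the support of $\mu$, one tremble followed by the untrembled process produces a play of $x$ with positive probability. Then:*

*(i) $\mu$ leads to a long-run distribution locked on $x$;*

*(ii) if $\mu\in\mathcal D(H)$, some member of $\mathcal D(H)$ is locked on $x$.*

**Proof.** Part (i) follows from Lemma 1(i) and the convergence of empirical distributions.

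For (ii), let $\mu_\eta\to\mu^*$ along a sequence, where $\mu^*$ gives $\mu$ positive weight. Choose a player $i$ and a date $m$ such that, from the given state, a tremble by $i$ at date 0 and no other tremble produces $x$ at date $m$ with positive probability. By Fatou's lemma this probability is lower semicontinuous in the initial state. It therefore exceeds some $\theta>0$ on an open set $O$ with $\mu^*(O)>0$. Reducing $\theta$ if necessary, $\mu_\eta(O)\ge\theta$ far enough along the sequence.

Run the trembled process from $\mu_\eta$, and put $T=\lfloor1/\eta\rfloor$. For $0\le t<T$, let $E_t$ be the event that:

- the state at date $t$ lies in $O$;
- the only tremble at dates $t,\dots,T+m$ is by $i$ at date $t$;
- $x$ is played at all dates $t+m,\dots,T+m$.

These events are disjoint, because $t$ is the date of the last tremble. By Lemma 1(i), the probability that $x$ is played at date $T+m$ is therefore at least

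$$T\eta\,(1-\eta)^{n(T+m+1)}\theta^2\lambda\ \longrightarrow\ e^{-n}\theta^2\lambda>0 .$$

By stationarity this bounds the probability of $x$ under $\mu_\eta$. Hence $x$ has positive probability under $\mu^*$, and so under one of its components. Apply Lemma 1(ii). ■

**Proof of Proposition 2.** Let $h_i(c)-d<H_i\le h_i(c)$ for all $i$. The JS plans at $H$ are those at $h(c)$, so all of them agree with $c$.

By Lemma 2 with $U=\emptyset$, from every state the untrembled process plays $c$ within $n+2$ dates with positive probability. This probability is continuous in the state, so by compactness it has a positive lower bound. By Lemma 1(i), the probability of eventually playing $c$ forever is bounded away from zero across states. By Lévy's zero-one law it equals one.

Thus $\delta_c$ is the only long-run distribution, and $\mathcal D(H)=\{\delta_c\}$. Taking $H=h(c)$ gives (i). Equation (1) keeps aspirations in the stated range and gives (ii).

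For (iii), let $\tilde h$ be the new payoff function. If $\tilde h_i(a)\ge\tilde h_i(c)$, then $h_i(a)>h_i(c)-d$, and so $h_i(a)\ge h_i(c)$. Every plan that is JS at $\tilde h(c)$ in the new game is therefore JS at $h(c)$ in the old one. ■

The next two lemmas prepare for Proposition 3.

**LEMMA 4** *A strongly connected cactus with at least two players has a loop in which all players but at most one have no links outside that loop.*

**Proof.** Every link lies on exactly one loop. Form an undirected bipartite graph whose nodes are the loops and the players who lie on two or more loops, joined by membership.

Suppose this graph has a cycle. Let $C$ be a loop on it, with neighboring players $u\ne u'$. The other loops on the cycle supply a directed path from $u$ to $u'$ that uses no link of $C$. Follow this path until it first meets $C$ again, and return to $u$ along $C$. The result is a second loop sharing a link with $C$, a contradiction.

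The graph is therefore a forest, and has a node of degree at most one. That node must be a loop, and it has the required property. ■

Label such a loop $0\to1\to\dots\to k\to0$, where players $1,\dots,k$ have no other links. For $1\le j\le k$, write $j$'s payoff as $u_j(a_{j-1},a_j)$ and let

$$v_j=\max_{a_j}\min_{a_{j-1}}u_j(a_{j-1},a_j).$$

In a generic game the value $v_j$ occurs at a unique pair $(w_j,s_j)$, and

$$u_j(b,s_j)>v_j\quad\text{for all } b\ne w_j. \tag{2}$$

A *path from $a\in A_0$* is a sequence of actions $y=(y_0,\dots,y_k)$ with $y_0=a$. It is *strict* if $u_j(y_{j-1},y_j)>v_j$ for all $j\ge1$. We use the same word for initial segments of paths.

Let $\beta(a)$ be the path from $a$ on which players $1,\dots,k$ all choose best replies. It gives each $j$ at least $v_j$. Say that it *stalls at $j$* if it gives her exactly $v_j$. In that case $(\beta_{j-1}(a),\beta_j(a))=(w_j,s_j)$, and no reply to $w_j$ pays more than $v_j$.

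Call $a$ *live* if some strict path starts from it, and *dead* otherwise. Define the menu

$$X(a)=\begin{cases}\{y_k: y\text{ is a strict path from }a\}&\text{if $a$ is live,}\\ \{\beta_k(a)\}&\text{if $a$ is dead.}\end{cases}$$

**LEMMA 5** *(i) $\beta_k(a)\in X(a)$ for every $a$.*

*(ii) If $X(a)$ has one element and $\beta(a)$ stalls somewhere, then $\beta_k(a)\in X(a')$ for every $a'$.*

**Proof.** We establish two claims.

*Claim 1. If $\beta(a)$ stalls and $a'$ is live, then $\beta_k(a)\in X(a')$.*

Let $j$ be the last stall, and let $y$ be a strict path from $a'$. Then $y_{j-1}\ne w_j$, since no reply to $w_j$ pays more than $v_j$. By (2), the path $(y_0,\dots,y_{j-1},\beta_j(a),\dots,\beta_k(a))$ is strict.

*Claim 2. If $a$ and $a'$ are dead, then $\beta_k(a)=\beta_k(a')$.*

Suppose not, and write $\beta,\beta'$ for the two paths. Best-reply paths that meet stay together, so $\beta_i\ne\beta'_i$ for all $i$. Both paths stall, and never at the same place. We may assume that the first stall of either is a stall of $\beta$, at $j$.

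We show that for every $i\ge j$, both $\beta_i$ and $\beta'_i$ end strict segments starting from $a'$. For $i=j$, the segment $(\beta'_0,\dots,\beta'_j)$ is strict. So is $(\beta'_0,\dots,\beta'_{j-1},\beta_j)$, by (2).

Now suppose the assertion holds at $i-1$. If $\beta$ does not stall at $i$, append $\beta_i$ to the segment ending at $\beta_{i-1}$. If it does, then $\beta'_{i-1}\ne\beta_{i-1}=w_i$, so by (2) we may append $\beta_i=s_i$ to the segment ending at $\beta'_{i-1}$. The argument for $\beta'_i$ is symmetric.

Taking $i=k$ shows that $a'$ is live, a contradiction.

Part (i) holds by definition if $a$ is dead or $\beta(a)$ never stalls, and by Claim 1 otherwise.

In (ii), Claim 1 covers live $a'$. Let $a'$ be dead, so that $\beta(a')$ stalls. Then $\beta_k(a')\in X(a)$, by Claim 1 if $a$ is live and by Claim 2 if $a$ is dead. Since $X(a)=\{\beta_k(a)\}$, we obtain $\beta_k(a)=\beta_k(a')\in X(a')$. ■

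**Proof of Proposition 3.** We use induction on the number of players, noting that subnetworks of a cactus are cacti. A single player's best action is uncontested.

Suppose first that $G$ is not strongly connected. Then some nonempty proper subset $C$ of the players receives no link from outside. Choose an uncontested profile $c_C$ of the game on $C$. Then choose an uncontested profile of the generic game that remains when $c_C$ is fixed, and let $c$ combine the two.

Let $x$ be JS at $h(c)$. Its restriction to $C$ is JS in the first game, and so agrees with $c_C$. Its restriction to $N\setminus C$ is then JS in the second game, and so agrees with $c$ as well.

Now let $G$ be strongly connected, and take the loop described above. Let $N'$ consist of all players except $1,\dots,k$. Define a reduced game on $N'$ by

$$h'_0(a')=\max_{z\in X(a'_0)}h_0(a',z),$$

where $a'$ is a profile for $N'$ and $z$ is player $k$'s action. The other payoffs in $N'$ do not involve the deleted players, and are unchanged. The reduced game is generic on the remaining network, so it has an uncontested profile $c'$.

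Put $a=c'_0$, and let $z^*$ be the unique maximizer of $h_0(c',z)$ over $X(a)$. Extend $c'$ to a profile $c$ using a path from $a$ that ends at $z^*$, chosen as follows.

- **Case A:** $X(a)$ has one element. Use $\beta(a)$, which ends at $z^*$ by Lemma 5(i).
- **Case B:** $X(a)$ has several elements, so $a$ is live. Among the strict paths from $a$ to $z^*$, use one that maximizes the total payoff of players $1,\dots,k$.

In both cases, the players in $N'$ receive the same payoffs at $c$ as they do at $c'$ in the reduced game.

Let $x$ be a plan for $J$ that is JS at $h(c)$. We first observe:

$$\text{if }\{0,k\}\not\subseteq J\text{ or }x_k\in X(x_0),\text{ then $x$ agrees with $c$ on }J\cap N'. \tag{3}$$

Indeed, if $0\in J$, the hypothesis means that $x$ allows player $k$ to take some action in $X(x_0)$. So $h'_0\ge h_0(c)$ at every completion in the reduced game. The restriction of $x$ to $N'$ is thus JS there, and (3) follows.

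Call $j\in J\cap\{1,\dots,k\}$ *pinned* if some completion of $x$ gives her at most $v_j$. For such a player, $x$ guarantees $h_j(c)\ge v_j$. Hence that completion pays exactly $h_j(c)=v_j$, and $x_j=c_j$ by genericity. If a member $j$ of $J\cap\{1,\dots,k\}$ is not pinned, then $j-1\in J$ and $u_j(x_{j-1},x_j)>v_j$.

*Case A.* Since $c_j$ is the unique best reply to $c_{j-1}$, for $1\le j\le k$ we have

$$j-1,\ j\in J\ \text{ and }\ x_{j-1}=c_{j-1}\quad\Longrightarrow\quad x_j=c_j. \tag{4}$$

Suppose $0,k\in J$. If nobody is pinned, then $J$ contains the whole loop and $x$ gives a strict path, so $x_k\in X(x_0)$.

Otherwise let $j$ be the last pinned player. Then $j,\dots,k\in J$, and (4) gives $x_k=c_k=\beta_k(a)$. Moreover $\beta(a)$ stalls at $j$. By Lemma 5(ii), again $x_k\in X(x_0)$.

So (3) always applies, and in particular $x_0=c_0$ if $0\in J$. Each member of $J\cap\{1,\dots,k\}$ is pinned or has her predecessor in $J$. Induction on $j$, using (4), shows that $x$ agrees with $c$.

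*Case B.* Nobody is pinned, because $h_j(c)>v_j$ for $1\le j\le k$. If $J$ meets $\{1,\dots,k\}$, it therefore contains 0. If it contains $k$, then $x$ gives a strict path. So (3) applies.

It remains to consider a coalition $J$ that meets $\{1,\dots,k\}$. Then $x_0=a$, and $x$ is compatible with $c'$. Against $c'$, every action of player $k$ in the nonempty set $X(a)\setminus\{z^*\}$ dissatisfies player 0. Hence $k\in J$, and since $x_k\in X(a)$, we have $x_k=z^*$.

Thus $x$ gives a strict path from $a$ to $z^*$ that pays each of $1,\dots,k$ at least as much as $c$ does. By the choice of $c$ the payoffs are equal, and by genericity so are the actions. This completes the induction.

Finally, each menu is found by a reachability computation in a layered graph of actions, and the path in Case B by a longest-path computation in the same acyclic graph. No reduction enlarges a payoff table, and there are fewer than $n$ reductions. The construction therefore takes polynomial time. ■

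Given a profile $c$ and a plan $x$, call a member $i$ of the coalition a *switcher* if $x_i\ne c_i$. A *challenge* to $c$ is a plan that is JS at $h(c)$, has at least one switcher, and meets the following condition. The switchers can be ordered so that each after the first is dissatisfied when the earlier ones switch and everyone else plays $c$.

**LEMMA 6** *If every profile of a generic game has a challenge, then under all learning rules the game has neither a pso nor a pure steady state aspiration.*

**Proof.** Let $x$ be a challenge to $c$. Start from $\delta_c$ with aspirations $h(c)$, and let the first switcher tremble. Her new state is almost surely totally mixed. By NR and inertia, with positive probability the switchers change their actions one at a time until $x$ is played. So Lemma 3 applies.

A distribution locked on $x$ gives each switcher $i$ strictly more than $h_i(c)$, by genericity. By Lemma 3(i), $c$ is not a pso. By Lemma 3(ii), if $\delta_c\in\mathcal D(h(c))$, then $h(c)$ is not a steady state aspiration. ■

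**Proof of Proposition 4.**

*Step 1: a loop with a bypass.* Let distinct loops $C,C'$ share a link. Some link of $C'$ is not in $C$. The stretch of $C'$ that contains it, between consecutive visits to $C$, runs from a player $r$ to a player $q$. These players differ, since the loops have at least two players in common.

This stretch and the part of $C$ from $r$ to $q$ cannot both be single links. Exchanging their roles if necessary, we obtain a loop and a bypass,

$$q=\ell_0\to\ell_1\to\dots\to\ell_t\to q,\qquad r=\ell_s\to p_1\to\dots\to p_k\to q,$$

where $1\le s\le t$, $k\ge1$, and the sets $L=\{\ell_0,\dots,\ell_t\}$ and $M=\{p_1,\dots,p_k\}$ are disjoint. Choose such a configuration with $s$ as small as possible. Then

$$\text{no link runs from $M$ to any of }\ell_1,\dots,\ell_{s-1}. \tag{5}$$

For a link $p_j\to\ell_i$ of this kind would give a bypass ending at $\ell_i$, with $s-i$ in place of $s$.

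*Step 2: payoffs.* Each player has actions 0 and 1. We first define integer *base payoffs* $b_i$. A player outside $L\cup M$ receives $1-a_i$. Player $q$ receives $3a_{p_k}$ from action 0, and $1+a_{\ell_t}$ from action 1. The remaining base payoffs depend on the pair (own action, predecessor's action), where the predecessor of $p_1$ is $r$:

| | (0,0) | (0,1) | (1,0) | (1,1) |
|---|---|---|---|---|
| $r$ | 1 | 2 | 0 | 3 |
| $L\setminus\{q,r\}$ | 2 | 1 | 0 | 3 |
| $p_1$ | 3 | 0 | 2 | 1 |
| $M\setminus\{p_1\}$ | 3 | 0 | 1 | 2 |

With players numbered $1,\dots,n$, set

$$h_i(a)=b_i(a)+\sum_{j\to i}4^{-j}\,\mathbf 1\{a_j\ne\sigma_{ij}(a_i)\},\qquad 
\sigma_{ij}(a_i)=\begin{cases}1&\text{if } j\in M,\\ a_i&\text{if } i\in M,\ j\in L,\\ 0&\text{otherwise.}\end{cases}$$

The sum is less than $1/3$. The base payoff identifies $a_i$, and the sum then identifies each $a_j$ with $j\to i$. So this is a generic game on $G$.

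Given $c$ and a plan $x$ for $J$, call a player *free* if she is a switcher or lies outside $J$. The plan guarantees a member $i$ at least $h_i(c)$ if either of the following tests is passed.

- **(T1)** It guarantees her a base payoff greater than $b_i(c)$.
- **(T2)** She is not a switcher, it guarantees her a base payoff of at least $b_i(c)$, and every free $j$ with $j\to i$ has $c_j=\sigma_{ij}(c_i)$.

Under (T2), the terms contributed by free players are zero at $c$, so they cannot fall.

*Step 3: every profile has a challenge.* Each player has an action that guarantees a base payoff of at least 1. If $b_i(c)=0$, that action alone is a challenge. We may therefore assume that no base payoff at $c$ is zero. It follows that:

- players outside $L\cup M$ play 0, so they never obstruct (T2);
- actions are nonincreasing along $\ell_0,\dots,\ell_t$;
- actions are nondecreasing along $r,p_1,\dots,p_k$;
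- if $p_k$ plays 0, then $q$ plays 1.

The following four cases cover all such profiles.

*Case 1: $c_r=0$ and some member of $M$ plays 1.* Let $p_j$ be the first such member, and let her alone switch to 0. Her base payoff rises to 3.

If $c_q=1$, take $J=L\cup\{p_1,\dots,p_j\}$. The other members' base payoffs are fixed by the plan. The free players in $L\cup M$ are $p_j,\dots,p_k$, who play 1 at $c$. So (T2) holds.

If $c_q=0$, then all of $L$ plays 0. Take $J=\{r,p_1,\dots,p_j\}$. Player $r$ has base payoff 1, the least her action can give, and the base payoffs of $p_1,\dots,p_{j-1}$ are fixed. The additional free players are those in $L\setminus\{r\}$. They play 0, as do $p_1,\dots,p_{j-1}$. So (T2) holds again.

*Case 2: all of $M$ plays 0, and the first member of $L$ to play 0 is $\ell_j$ with $j<s$.* Here $c_q=1$, so $j\ge1$. Let $\ell_j$ alone switch, and take

$$J=(L\cup M)\setminus\{\ell_{j+1},\dots,\ell_{s-1}\}.$$

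Her base payoff rises from 1 to 3. Player $r$ again has base payoff 1, which cannot fall, and the base payoffs of all other members are fixed. All free players play 0 at $c$, as does all of $M$. So (T2) holds.

*Case 3: the first member of $L$ to play 0 is $\ell_j$ with $j\ge s$.* Take $J=L$, with everyone playing 1. The switchers $\ell_j,\dots,\ell_t$ rise to base payoff 3, and $q$ rises from 1 to 2. These players pass (T1).

Players $\ell_1,\dots,\ell_{j-1}$ keep base payoff 3, and the switchers play 0 at $c$. If $j>s$, then $c_r=1$ and all of $M$ plays 1. If $j=s$, then by (5) no member of $M$ affects these players. In either case they pass (T2).

Finally, each switcher after $\ell_j$ falls from base payoff 2 to 1 when her predecessor switches. So the plan is a challenge.

*Case 4: all of $L$ plays 1.* Then so does all of $M$. Take $J=M\cup\{q\}$, and let $q$ alone switch. Her base payoff rises from 2 to 3. Player $p_1$ has base payoff 1, the least her action can give, and the other base payoffs in $M$ are fixed. The free players in $L$ play 1 at $c$, as do the members of $M$. So (T2) holds.

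Lemma 6 now applies. Genericity and the existence of challenges depend only on how each player ranks the entries of her payoff table. They therefore persist on an open set of games on $G$. ■

**Proof of Proposition 1.** If (a) holds, Propositions 2 and 3 give (b) and (c) under all learning rules. If it fails, Proposition 4 gives a generic game that violates both under all learning rules. ■

**Proof of Proposition 5.** Call the three sets $S_0,S_1,S_2$, with indices taken modulo 3. Their union $S$ is strongly connected. Put $B=500n$ and $\zeta=1/100$.

For $i\in S_m$, let $g_i(m)=3$ if $i\in S_{m+1}$, and $g_i(m)=2$ otherwise. A player $i\in S$ has the following actions and base payoffs.

- *Project $m$*, available if $i\in S_m$. It pays $g_i(m)$ if every $j\in S_m$ with $j\to i$ also chooses project $m$, and $-B$ otherwise.
- *Spoil*. It pays $-B$.
- *Wait*. It pays $-1$ if some $j\in S$ with $j\to i$ spoils, and 0 otherwise.

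Players outside $S$ have any finite action sets and base payoff 0. Consider any game on $G$ whose payoffs differ from these by less than $\zeta$.

Suppose, for a contradiction, that for some learning rules and some $H$, every member of $\mathcal D(H)$ has mean payoff within $\zeta$ of $H$ in each coordinate. Fix $\mu\in\mathcal D(H)$, and let $\pi_i$ be $i$'s mean base payoff under $\mu$. Then $|\pi_i-H_i|\le2\zeta$.

*Step 1: play is nearly always orderly.* We have $H_i\ge-1-2\zeta$ for every $i\in S$. Otherwise waiting is a JS plan for $i$, which her own tremble can reach. Lemma 3(ii) then gives a member of $\mathcal D(H)$ that pays her at least $-1-\zeta>H_i+\zeta$.

It follows that $\pi_i\ge-2$. Base payoffs never exceed 3, so $i$ receives $-B$ with probability at most $5/B$.

Call a profile *orderly* if nobody has base payoff $-B$. Under $\mu$, orderly profiles have probability at least $1-5n/B=1-\zeta$. In such a profile nobody spoils. By strong connectedness, project $m$ is chosen by all of $S_m$ or by nobody. Since the groups overlap, at most one project is active, and the rest of $S$ waits.

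*Step 2: some group can do better.* Let $P_m$ be the probability of an orderly profile in which project $m$ is active. For $i\in S$,

$$\pi_i\le\sum_{m:\,i\in S_m}P_m\,g_i(m)+3\zeta .$$

The three numbers $3P_{m-1}+2P_m$ sum to at most 5. Choose $m$ with $3P_{m-1}+2P_m\le5/3$, so that $P_m\le5/6$.

For $i\in S_m\setminus S_{m+1}$, the sum displayed above is at most $5/3$, and $g_i(m)=2$. For $i\in S_m\cap S_{m+1}$, it is $3P_m+2P_{m+1}\le2+P_m\le17/6$, and $g_i(m)=3$. Hence every $i\in S_m$ has

$$H_i\le g_i(m)-\tfrac16+5\zeta<g_i(m)-2\zeta .$$

Let $x$ be the plan in which all of $S_m$ chooses project $m$. It guarantees each member more than $H_i+\zeta$, and in particular it is JS.

*Step 3: one tremble reaches $x$.* Take a state in the support of $\mu$ at which some orderly profile $a$ has positive probability. Let $a$ be played, and let one player $i_0$ tremble. Choose $i_0$ in the active group if there is one, and anywhere in $S$ otherwise.

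Apply Lemma 2 with $U=\{i_0\}$ to obtain $K$. We claim that $K\cap S=\emptyset$.

Suppose $i\in K$ belongs to the active group. Since $H_i>-B+\zeta$ and $a_K$ is JS, every member of that group who links to $i$ is in $K$. By strong connectedness $i_0\in K$, which is false. So every member of $K\cap S$ waits.

By Lemma 1(ii), $\mu$ is locked on $a_K$. A player $i\in K\cap S$ therefore always waits under $\mu$, and receives $-1$ only at profiles that are not orderly. Thus $\pi_i\ge-\zeta$, and $H_i\ge-3\zeta>-1+\zeta$. Every $j\in S$ with $j\to i$ must then be in $K$, since otherwise $j$ could dissatisfy $i$ by spoiling. As $S$ is strongly connected and $i_0\notin K$, the claim follows.

So $x$ is played with positive probability. By Lemma 3(ii), some member of $\mathcal D(H)$ is locked on $x$. It pays each $i\in S_m$ more than $H_i+\zeta$, which is the desired contradiction.

For the last assertion, in every round there is a conditional probability, bounded away from zero, that some aspiration moves by more than $(1-\tau)\zeta$. Almost surely this happens infinitely often. ■

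**Proof of Proposition 6.** The game is almost surely generic, so the first assertion follows from Propositions 2 and 3.

The grid contains $\lfloor m/4\rfloor^2$ disjoint $4\times4$ blocks. The central square of each block is a loop with a bypass: two adjacent corners form $L$, and the other two form $M$. Here $s=1$, so (5) is vacuous.

The challenges in the proof of Proposition 4 require only the prescribed payoff rankings of these four players and their eight outside neighbors. No other player's action enters the payoffs of $L\cup M$, and each of the eight neighbors who plays 1 has a challenge on her own.

Each of the twelve tables has at most 32 entries. So all twelve have the prescribed rankings with probability at least $\theta=(32!)^{-12}$, independently across blocks. If this happens in any block, Lemma 6 excludes a pso. The probability that a pso exists is therefore at most

$$(1-\theta)^{\lfloor m/4\rfloor^2}\le e^{-\theta m^2/64}.\qquad ■$$

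## References

R. Aumann, "The Core of a Cooperative Game without Side Payments," *Transactions of the American Mathematical Society* 98, 1961, 539–552.

J. Bendor, D. Mookherjee and D. Ray, "Reinforcement Learning in Repeated Interaction Games," *Advances in Theoretical Economics* 1(1), 2001, Article 3.

G. Chasparis, A. Arapostathis and J. Shamma, "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization* 51, 2013, 465–490.

C. Daskalakis, A. Dimakis and E. Mossel, "Connectivity and Equilibrium in Random Games," *Annals of Applied Probability* 21, 2011, 987–1016.

G. Demange, "Intermediate Preferences and Stable Coalition Structures," *Journal of Mathematical Economics* 23, 1994, 45–58.

G. Demange, "On Group Stability in Hierarchies and Networks," *Journal of Political Economy* 112, 2004, 754–778.

D. Gale and L. Shapley, "College Admissions and the Stability of Marriage," *American Mathematical Monthly* 69, 1962, 9–15.

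A. Igarashi and E. Elkind, "Hedonic Games with Graph-Restricted Communication," 2016, arXiv:1602.05342.

J. Jordan, "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games and Economic Behavior* 5, 1993, 368–386.

R. Karandikar, D. Mookherjee, D. Ray and F. Vega-Redondo, "Evolving Aspirations and Cooperation," *Journal of Economic Theory* 80, 1998, 292–331.

M. Kearns, M. Littman and S. Singh, "Graphical Models for Game Theory," *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 2001, 253–260.

M. Le Breton, G. Owen and S. Weber, "Strongly Balanced Cooperative Games," *International Journal of Game Theory* 20, 1992, 419–427.

J. Marden, H. P. Young and L. Pao, "Achieving Pareto Optimality Through Distributed Learning," *SIAM Journal on Control and Optimization* 52, 2014, 2753–2770.

H. Scarf, "On the Existence of a Cooperative Solution for a General Class of N-Person Games," *Journal of Economic Theory* 3, 1971, 169–181.

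H. P. Young, "Learning by Trial and Error," *Games and Economic Behavior* 65, 2009, 626–643.
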